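# STEPSIZES BEYOND 2/L FOR THE PICARD TYPE GRADIENT PROJECTION METHOD, WITH THE EXACT THRESHOLD ON A REGION OF WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the stepsize $\lambda$ of the Picard type gradient projection algorithm of Ertürk, Gürsoy, Ansari and Karakaya can be. The objective is a convex function on a Hilbert space with $L$-Lipschitz gradient, attaining its minimum on a closed convex set. If the weights $a,b\in(0,1)$ of the algorithm satisfy $a\le(1-b)(1-b+b^2)$, we prove that it converges weakly to a solution of every such problem if and only if $\lambda L<1+2/(1+\sqrt{1-4ab})$. For all $a,b\in(0,1)$, the threshold for $\lambda L$ exceeds $2$ by an amount between $\frac14ab(1-ab)$ and $7ab(1-ab)$. Examples show that the exact formula fails when $a+b>1$ and when $a=b=\frac12$. The convergence theorem allows variable parameters, and it is applied to split feasibility problems.

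*2020 Mathematics Subject Classification.* 47J25, 90C25, 65K10.

*Key words and phrases.* Convex minimization problems, gradient projection method, Picard-S iteration, long stepsizes, split feasibility problems.

## 1. Introduction

We are concerned with the problem
$$\min_{x\in C}f(x)\tag{1.1}$$
under the following standing assumption.

**(A)** $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The function $f:H\to\mathbb R$ is convex and Fréchet differentiable, and $\nabla f$ is $L$-Lipschitz on $H$ with $L>0$. The solution set $S$ of (1.1) is nonempty.

For $\lambda>0$, the solutions are the fixed points of $T_\lambda=P_C(I-\lambda\nabla f)$. The gradient projection algorithm $x_{n+1}=T_\lambda x_n$ converges weakly to a solution for $\lambda<2/L$ [11, 14], and the function $f(x)=Lx^2/2$ shows that this bound is exact.

Ertürk, Gürsoy, Ansari and Karakaya [7] applied the Picard-S iteration of [10] to $T_\lambda$ and obtained the algorithm
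$$\begin{aligned}
x_0&\in C,\\
z_n&=(1-b_n)x_n+b_nT_{\lambda_n}x_n,\\
y_n&=(1-a_n)T_{\lambda_n}x_n+a_nT_{\lambda_n}z_n,\\
x_{n+1}&=T_{\lambda_n}y_n,
\end{aligned}\tag{1.2}$$
with weights $a_n,b_n\in[0,1]$. Their convergence result keeps the weights away from $0$ and $1$ and requires $0<\liminf\lambda_n\le\limsup\lambda_n<2/L$. The last bound enters only to make $T_{\lambda_n}$ nonexpansive. This leads us to ask where algorithm (1.2) actually stops converging.

For $a,b\in(0,1)$, let $\Lambda(a,b)$ be the supremum of the numbers $s>0$ with the following property: with $a_n=a$, $b_n=b$ and $\lambda_n=s/L$, algorithm (1.2) converges weakly to a point of $S$ for every problem satisfying (A) and every $x_0\in C$. For $0\le c\le\frac14$, put
$$\ell(c)=1+\frac{2}{1+\sqrt{1-4c}}=2+c+2c^2+5c^3+14c^4+\cdots.$$
Thus $\ell-1$ is the generating function of the Catalan numbers. Let
$$\mathcal R=\{(a,b)\in(0,1)^2:\ a\le(1-b)(1-b+b^2)\}.$$
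This region contains $(0,\frac37]^2$ and occupies five sixths of the area of the triangle $a+b\le1$. We prove that
$$\Lambda(a,b)=\ell(ab)\quad\text{for }(a,b)\in\mathcal R.$$
For instance, $\Lambda(\frac25,\frac25)=\frac94$ and $\Lambda(\frac38,\frac12)=\frac73$. On the whole square we show that $\Lambda(a,b)-2$ has the exact order $ab(1-ab)$, so $2/L$ is never the true limit. We do not determine the exact value of $\Lambda$ outside $\mathcal R$.

Stepsizes above $2/L$ have been treated in two other ways. Bartz, Dao and Phan [2, Corollary 4.4] allow $\lambda<4/L$ in the relaxed iteration $x_{n+1}=(1-\rho)x_n+\rho T_\lambda x_n$, provided that $0<\rho<2-\lambda L/2$. In (1.2), however, the last step is not relaxed. Moreover, their argument uses only the cocoercivity of $\nabla f$, and no such argument can reach $\ell(ab)$ (Remark 4.3).

Grimmer [9] and Altschuler and Parrilo [1] obtained improved objective bounds for gradient descent with specially designed schedules containing long steps. Bok and Altschuler [4] did so for projected and proximal steps. Liu [12] proved convergence of the iterates for unconstrained gradient descent with stepsize below $2/L$ and periodic extrapolation. These results do not cover (1.2) with $\lambda L>2$. Our way of proving descent, by a weighted sum of interpolation inequalities, comes from performance estimation [6, 13] and is also used in [1, 4, 9].

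Section 2 lists the tools we need. Section 3 contains two descent estimates and the weak convergence theorem. In Section 4 we derive the results on $\Lambda$ and give examples. Section 5 treats split feasibility problems.

## 2. Preliminaries

We write $g_p=\nabla f(p)$ and $f^*=\min_Cf$. The set of weak sequential cluster points of $\{x_n\}$ is denoted by $\omega_w(x_n)$.

**Lemma 2.1** ([3, Theorems 3.16 and 18.15]). *Assume* (A). *For all $p,q\in H$ and $r\in C$,*
$$\langle p-T_\lambda p-\lambda g_p,\ r-T_\lambda p\rangle\le0,\tag{2.1}$$
$$f(p)-f(q)\ge\langle g_q,p-q\rangle+\tfrac1{2L}\|g_p-g_q\|^2,\tag{2.2}$$
$$f(p)-f(q)\ge\langle g_p,p-q\rangle-\tfrac L2\|p-q\|^2.\tag{2.3}$$

With $e(p)=Lp-g_p$, inequality (2.2) can be rewritten as
$$f(q)-f(p)\le\langle g_p,q-p\rangle+\tfrac L2\|q-p\|^2-\tfrac1{2L}\|e(q)-e(p)\|^2.\tag{2.4}$$

**Lemma 2.2** ([13, Theorem 4]). *Suppose that finitely many points of $\mathbb R^N$ are assigned values and gradients that satisfy* (2.2) *for every ordered pair. Then some convex function on $\mathbb R^N$ with $L$-Lipschitz gradient has these values and gradients.*

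**Lemma 2.3** (Opial; see [3, Lemma 2.47]). *Let $S\subset H$ be nonempty. If $\lim\|x_n-x^*\|$ exists for every $x^*\in S$ and $\omega_w(x_n)\subset S$, then $\{x_n\}$ converges weakly to a point of $S$.*

For one iteration of (1.2), starting at $x\in C$ and with $T=T_\lambda$, we use the notation
$$u=Tx,\quad z=(1-b)x+bu,\quad v=Tz,\quad y=(1-a)u+av,\quad w=Ty.\tag{2.5}$$
These points belong to $C$. We also put $d=x-u$.

**Lemma 2.4.** *Assume* (A), *and let $K\ge1$ and $\lambda L\le1+K$. Then $\|z-v\|\le K\|d\|$ and $\|y-w\|\le K^2\|d\|$.*

*Proof.* Adding (2.2) for $(p,q)$ and for $(q,p)$ gives $\|\lambda g_p-\lambda g_q\|^2\le(1+K)\langle\lambda g_p-\lambda g_q,p-q\rangle$. Hence
$$\|Tp-Tq\|^2\le\|p-q\|^2+\tfrac{K-1}{K+1}\|\lambda g_p-\lambda g_q\|^2\le K^2\|p-q\|^2.$$
In particular $\|u-v\|\le Kb\|d\|$, so $\|z-v\|\le(1-b+Kb)\|d\|\le K\|d\|$. Since $x-y=d+a(u-v)$ and $z-y=(1-b)d+a(u-v)$, we also have
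$$\|y-w\|\le K\big((1-a)\|x-y\|+a\|z-y\|\big)\le K(1-ab+abK)\|d\|\le K^2\|d\|.\qquad\square$$

## 3. A weak convergence result with long stepsizes

**Theorem 3.1.** *Assume* (A). *Let $a_n,b_n\in[0,1]$, $c_n=a_nb_n$ and $\lambda_n>0$, with $\liminf c_n>0$ and $\liminf\lambda_n>0$. Suppose that one of the following conditions holds:*

(i) *$(a_n,b_n)\in\mathcal R$ for all large $n$, and $\limsup\big(\lambda_nL-\ell(c_n)\big)<0$;*

(ii) *$\limsup c_n<1$, and $\lambda_nL\le2+\frac14c_n(1-c_n)$ for all large $n$.*

*Then the sequence generated by* (1.2) *converges weakly to a point of $S$. Moreover, $\{f(x_n)\}$ is eventually nonincreasing and $f(x_n)-f^*=o(1/n)$.*

A single step $T_\lambda$ with $\lambda L>2$ may increase $f$. The next two lemmas show that a complete iteration does not.

**Lemma 3.2.** *Assume* (A). *Let $(a,b)\in\mathcal R$ and $\lambda L\le\ell:=\ell(ab)$. Then, in the notation* (2.5),
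$$f(x)-f(w)\ge\frac{\ell-\lambda L}{2\lambda}\,ab^2\|d\|^2.$$

*Proof.* Replacing $f$ by $\lambda f$, we may assume that $\lambda=1$ and $L\le\ell$.

*Step 1: the multipliers.* Put $k=\ell-1$, $\alpha=ak$ and $\beta=bk$. Since $k=1+abk^2$,
$$\alpha\beta=k-1,\qquad 1-a\beta=1-\alpha b=\frac1k.\tag{3.1}$$
The number $\alpha$ is the smaller root of $s(1-bs)=a$. The left side vanishes at $s=0$, and it is at least $a$ at $s=1-b$ because $(a,b)\in\mathcal R$. Therefore
$$0<\alpha\le1-b,\qquad 0<\beta=\frac b{1-\alpha b}\le\frac b{1-b+b^2}<1.$$
Define
$$\theta=\frac\alpha{1-\beta},\qquad t=\theta(k-\beta).$$
By (3.1), $(1-\beta)(1-t)=k(1-\alpha-b)\ge0$. It follows that
$$a\le t\le1,\qquad 1-\alpha-tb=\frac{1-t}k.\tag{3.2}$$

*Step 2: a weighted sum.* Let
$$V=\alpha(x-v)+\theta\beta(w-v),\qquad W=(1-\alpha)(u-w)+\theta(v-w).$$
Lemma 2.1 gives the following inequalities. The last two are nonnegative combinations of instances of (2.1). We add them with the indicated weights.
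$$\begin{array}{ll}
f(x)-f(y)\ge\langle g_y,x-y\rangle+\frac1{2\ell}\|g_x-g_y\|^2&\quad\text{weight }1-t,\\[2pt]
f(x)-f(z)\ge\langle g_x,x-z\rangle-\frac L2\|x-z\|^2&\quad\text{weight }t,\\[2pt]
f(z)-f(y)\ge\langle g_y,z-y\rangle+\frac1{2\ell}\|g_z-g_y\|^2&\quad\text{weight }\theta k,\\[2pt]
f(y)-f(z)\ge\langle g_z,y-z\rangle+\frac1{2\ell}\|g_z-g_y\|^2&\quad\text{weight }\theta\beta,\\[2pt]
f(y)-f(w)\ge\langle g_y,y-w\rangle-\frac\ell2\|y-w\|^2&\quad\text{weight }1,\\[2pt]
0\ge\langle d-g_x,d\rangle&\quad\text{weight }1-\alpha,\\[2pt]
0\ge\langle z-v-g_z,V\rangle&\quad\text{weight }1,\\[2pt]
0\ge\langle y-w-g_y,W\rangle&\quad\text{weight }1.
\end{array}$$
Since $\theta k-\theta\beta=t$, the left sides add up to $f(x)-f(w)$.

Put $\delta=w-x$ and $\xi=v-u-\beta d$. By (2.5) and (3.1),
$$\begin{aligned}
x-z&=bd,& z-y&=\tfrac{1-\beta}kd-a\xi,\\
w-y&=\tfrac1kd-a\xi+\delta,& z-v&=(1-b\ell)d-\xi,\\
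V&=\theta\big((1-\beta)d-\xi+\beta\delta\big),\quad& W&=-\big(d-\theta\xi+(1+\theta\beta)\delta\big).
\end{aligned}$$
Let
$$Z=\tfrac{(1-\beta)(k+\beta)}kd-(1+a\beta)\xi+\beta\delta.$$
In the weighted sum, the vectors paired with $g_x$, $g_z$ and $g_y$ are, respectively,
$$\begin{aligned}
(tb-1+\alpha)d&=-\tfrac{1-t}kd,\\
\theta\beta(y-z)-V&=-\theta Z,\\
(1-t)(x-y)+\theta k(z-y)+y-w-W&=\tfrac{1-t}kd+\theta Z.
\end{aligned}$$
Hence the terms containing gradients add up to
$$(1-t)\Big(\tfrac1{2\ell}\|g_x-g_y\|^2-\tfrac1k\langle g_x-g_y,d\rangle\Big)+\theta\Big(\tfrac{k+\beta}{2\ell}\|g_z-g_y\|^2-\langle g_z-g_y,Z\rangle\Big).$$
Completing the two squares, we obtain
$$f(x)-f(w)\ge\tfrac{\ell-L}2\,tb^2\|d\|^2+\Theta,\tag{3.3}$$
where
$$\begin{aligned}\Theta={}&(1-\alpha)\|d\|^2+\langle z-v,V\rangle+\langle y-w,W\rangle\\
&-\frac\ell2\Big(\frac{1-t+t\beta^2}{k^2}\|d\|^2+\|y-w\|^2+\frac\theta{k+\beta}\|Z\|^2\Big).\end{aligned}$$
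As $t\ge a$, it remains to prove that $\Theta\ge0$.

*Step 3: expansion of $\Theta$.* We expand in $d,\delta,\xi$, using (3.1), $\theta(1-\beta)=\alpha$ and $1+1/k=\ell/k$. The three coefficients involving $d$ vanish:
$$\begin{aligned}
\|d\|^2:\quad&1-\alpha b\ell+\tfrac1k-\tfrac\ell{2k^2}\big(2-t(1-\beta^2)+\alpha(1-\beta)(k+\beta)\big)\\
&\qquad=\tfrac{\ell(2-k)}k-\tfrac\ell{2k^2}\big(2-2(k-1)^2\big)=0,\\
\langle d,\delta\rangle:\quad&\theta\beta(1-b\ell)+\tfrac{1+\theta\beta}k+1-\tfrac\ell k\big(1+\theta\beta(1-\beta)\big)=0,\\
\langle d,\xi\rangle:\quad&-\theta\big(1-b\ell+\tfrac1k\big)-(\alpha+a)+\ell a\big(\tfrac1k+1+a\beta\big)=-\ell a-\ell a+2\ell a=0.
\end{aligned}$$
With $\mu=\frac{\theta\beta}{2(k+\beta)}>0$ and $M=3-\alpha+\frac{\alpha^2}k-\frac1{k^2}$, the other coefficients are
$$\begin{aligned}
\|\delta\|^2:\quad&1+\theta\beta-\tfrac\ell2\Big(1+\tfrac{\theta\beta^2}{k+\beta}\Big)=\tfrac{\theta\beta}2\Big(1+\beta-\tfrac{\ell\beta}{k+\beta}\Big)=\mu(k+\beta^2),\\
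\langle\delta,\xi\rangle:\quad&-\theta\beta-\theta-a(1+\theta\beta)+\ell\Big(a+\tfrac{\theta\beta(1+a\beta)}{k+\beta}\Big)\\
&\qquad=\theta\beta\Big(\tfrac{2k+a\beta}{k+\beta}-2-a\Big)=-2\mu(\alpha+2\beta),\\
\|\xi\|^2:\quad&\theta(1+a)-\tfrac\ell2\Big(a^2+\tfrac{\theta(1+a\beta)^2}{k+\beta}\Big)\\
&\qquad=\tfrac\mu\beta\Big(2(1+a)(k+\beta)-\tfrac{\ell a}k(1-\beta)(k+\beta)-\ell\big(2-\tfrac1k\big)^2\Big)\\
&\qquad=\tfrac\mu\beta\Big(1-k+\alpha-a+\big(3-\tfrac1{k^2}\big)\beta\Big)=\mu M.
\end{aligned}$$
Thus
$$\Theta=\mu\Big((k+\beta^2)\|\delta\|^2-2(\alpha+2\beta)\langle\delta,\xi\rangle+M\|\xi\|^2\Big).$$

*Step 4: the determinant.* Using $\alpha\beta=k-1$ once more, we find
$$(k+\beta^2)M-(\alpha+2\beta)^2=2-\alpha k-(1+\alpha)\beta^2-b^2.\tag{3.4}$$
Fix $\alpha$ and regard $k=1/(1-\alpha b)$ and $\beta=bk$ as functions of $b\in(0,1-\alpha]$. Both are increasing, so the right side of (3.4) is smallest at $b=1-\alpha$. Its value there is
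$$\frac{\alpha^2\big(1-(1-\alpha)^4\big)}{(1-\alpha+\alpha^2)^2}>0.$$
Hence $\Theta\ge0$, and (3.3) proves the lemma. $\square$

**Lemma 3.3.** *Assume* (A). *Let $a,b\in[0,1]$, $c=ab$ and $\lambda L\le2+\frac14c(1-c)$. Then*
$$f(x)-f(w)\ge\frac{c(1-c)}{16\lambda}\|d\|^2.$$

*Proof.* After scaling $f$ and enlarging $L$, we may assume that $\lambda=1$ and $L=2+\kappa$, where $\kappa=\frac14c(1-c)$. Put
$$K=1+\kappa,\qquad E=x-z=bd,\qquad D=u-v,\qquad d_1=z-v=d-E+D,$$
and let $G=e(x)-e(z)=LE-(g_x-g_z)$. Then $y-x=-d-aD$ and $y-z=(1-a)D-d_1$.

Add (2.4) for $(p,q)=(x,y),(z,y),(x,z)$ with weights $1-a$, $a$, $a$. The left sides add up to $f(y)-f(x)$. We estimate the three groups of terms on the right.

The inner products add up to
$$-(1-a+a^2b)\langle g_x,d\rangle-a\langle g_z,d_1+(1-a)E\rangle-a(1-a)\langle g_x-g_z,D+E\rangle.$$
Apply (2.1) with $(p,r)=(x,x)$ and with $(p,r)=(z,z+(1-a)E)$. The last expression is then at most
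$$-(1-a+ab)\|d\|^2-a\|d_1\|^2-a(1-a)\big(\langle D-E,E\rangle+\langle LE-G,D+E\rangle\big).$$

The squared distances add up to
$$\tfrac L2\Big((1-a+ab^2)\|d\|^2+a\|d_1\|^2+a(1-a)\big(2\langle E,D\rangle-\|D\|^2\big)\Big).$$

Since $(1-a)\|e(y)-e(x)\|^2+a\|e(y)-e(z)\|^2\ge a(1-a)\|G\|^2$, the terms containing $e$ add up to at most $-\frac{a(2-a)}{2L}\|G\|^2\le-\frac{a(1-a)}L\|G\|^2$.

Consequently,
$$f(y)-f(x)\le\tfrac\kappa2\big(\|d\|^2+\|d_1\|^2\big)-ab(1-b)\|d\|^2+a(1-a)R,\tag{3.5}$$
where
$$R=-\tfrac L2\|D\|^2+\langle G-E,D\rangle-\tfrac1L\|G\|^2+\langle G,E\rangle-K\|E\|^2.$$
Maximizing first over $D$ and then over $G$, and using $K^2+1\le KL$, gives
$$R\le\Big(\frac{K^2+1}{2L}-K\Big)\|E\|^2\le-\tfrac12b^2\|d\|^2.$$

By (2.1) and (2.3), $f(w)-f(y)\le\frac\kappa2\|y-w\|^2$. Also $ab(1-b)+\frac12a(1-a)b^2\ge\frac12c(1-c)$. Therefore (3.5) and Lemma 2.4 yield
$$f(x)-f(w)\ge\tfrac12\big(c(1-c)-\kappa(1+K^2+K^4)\big)\|d\|^2.$$
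Since $K\le\frac{17}{16}$, we have $1+K^2+K^4<\frac72$, and the lemma follows. $\square$

*Proof of Theorem 3.1.* Put $r_n=\|x_n-T_{\lambda_n}x_n\|$. In both cases $\lambda_nL\le3$ for large $n$. By Lemma 3.2 or Lemma 3.3, there is $\eta>0$ such that
$$f(x_n)-f(x_{n+1})\ge\eta r_n^2\quad\text{for all large }n.$$
Hence $\{f(x_n)\}$ is eventually nonincreasing and $\sum r_n^2<\infty$.

Let $x^*\in S$, $p\in C$ and $p^+=T_{\lambda_n}p$, with $n$ large. By convexity, (2.3) and (2.1),
$$\begin{aligned}\lambda_n\big(f(p^+)-f^*\big)&\le\lambda_n\langle g_p,p^+-x^*\rangle+\tfrac32\|p-p^+\|^2\\&\le\langle p-p^+,p^+-x^*\rangle+\tfrac32\|p-p^+\|^2.\end{aligned}$$
That is,
$$\|p^+-x^*\|^2+2\lambda_n\big(f(p^+)-f^*\big)\le\|p-x^*\|^2+2\|p-p^+\|^2.$$
Apply this to $p=x_n,z_n,y_n$. The convexity of $\|\cdot\|^2$ and Lemma 2.4 with $K=2$ give
$$\|x_{n+1}-x^*\|^2+2\lambda_n\big(f(x_{n+1})-f^*\big)\le\|x_n-x^*\|^2+42r_n^2.$$
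Since $\sum r_n^2<\infty$ and $\liminf\lambda_n>0$, the limit of $\|x_n-x^*\|$ exists and $\sum(f(x_n)-f^*)<\infty$. The terms of this series are eventually nonincreasing, so they are $o(1/n)$.

Finally, $C$ is weakly closed and $f$ is weakly lower semicontinuous, so $\omega_w(x_n)\subset S$. Lemma 2.3 completes the proof. $\square$

## 4. The stepsize threshold for convex minimization problems

An $L$-Lipschitz gradient is also $L'$-Lipschitz for every $L'>L$. Hence, if (1.2) fails on one problem with $\lambda L=s$, then for every larger value of $\lambda L$ it fails on some problem. In particular, $\Lambda(a,b)\le s$.

**Theorem 4.1.** *Let $a,b\in(0,1)$ and $c=ab$.*

(i) *If $(a,b)\in\mathcal R$, then $\Lambda(a,b)=\ell(c)$. More precisely, algorithm* (1.2) *with constant parameters converges weakly to a solution, for every problem satisfying* (A) *and every initial point, if and only if $\lambda L<\ell(c)$.*

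(ii) *If $a+b>1$, then*
$$\Lambda(a,b)\le\frac{2+c}{1+c-\min\{a,b\}}.$$
*This bound is strictly smaller than $\ell(c)$ whenever $c\le\frac14$.*

(iii) *In all cases,*
$$2+\tfrac14c(1-c)\le\Lambda(a,b)\le\min\Big\{2+7c(1-c),\ 2+\tfrac2{\sqrt3}\Big\}.$$

*Proof.* The sufficiency in (i) and the lower bound in (iii) follow from Theorem 3.1. For the upper bounds we take $H=C=\mathbb R$.

(i) For $f(x)=x^2/2$, the algorithm reads
$$x_{n+1}=\varphi(\lambda)x_n,\qquad\varphi(s)=(1-s)^2(1-cs).$$
If $c\le\frac14$ and $k=\ell(c)-1$, then $ck^2=k-1$, and so $\varphi(\ell(c))=k^2(1-c-ck)=1$. Thus the algorithm with $\lambda=\ell(c)$ stays at its initial point. This proves (i). Since also $\varphi(2/c)\le-1$, we have
$$\Lambda(a,b)\le\ell(c)\ \text{ if }c\le\tfrac14,\qquad\Lambda(a,b)\le\tfrac2c\ \text{ for all }c.\tag{4.1}$$

(ii) Take $\lambda=1$ and $x=0$. We give two convex functions that have a minimizer and satisfy $f'(0)=1$, but for which $w=0$.

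First, let $f'=-(1+c)$ on $(-\infty,-1-c]$, let $f'=1$ on $[-b,\infty)$, and let $f'$ be affine in between. Then $L=(2+c)/(1+c-b)$, and
$$u=-1,\quad z=-b,\quad v=-1-b,\quad y=-1-c,\quad w=0.$$

Next, put $\gamma=(1+c-a)/(1+a)$. Since $a+b>1$, we have $0<\gamma<b$. Let $f'=-\gamma$ on $(-\infty,-\gamma]$, let $f'=1$ on $[0,\infty)$, and let $f'$ be affine in between. Then $L=(1+\gamma)/\gamma=(2+c)/(1+c-a)$, and
$$u=-1,\quad z=-b,\quad v=\gamma-b,\quad y=-\gamma,\quad w=0.$$
These two examples prove the bound.

Let $m=\min\{a,b\}$, so that $c>m(1-m)$. If $c\le\frac14$, then $m<\frac12$ and
$$\frac{2+c}{1+c-m}=1+\frac{1+m}{1+c-m}<1+\frac1{1-m}=\ell\big(m(1-m)\big)<\ell(c).$$

(iii) If $c\le\frac14$, then (4.1) gives $\Lambda\le3$ and $\Lambda-2\le ck^2\le4c\le\frac{16}3c(1-c)$.

If $c>\frac14$, then $a+b>1$ and $m\le\sqrt c$. By (ii),
$$\Lambda\le\frac{2+c}{1+c-\sqrt c}\le2+\frac2{\sqrt3},$$
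the middle expression being largest at $\sqrt c=\sqrt3-1$. For $\frac14<c\le\frac34$ we have $2/\sqrt3<\frac{21}{16}\le7c(1-c)$. For $c>\frac34$, (4.1) gives $\Lambda-2\le2(1-c)/c\le\frac{32}9c(1-c)$. $\square$

So on $\mathcal R$, a one-dimensional quadratic is a worst case among all constrained problems. Part (ii) might suggest that the formula $\Lambda=\ell(ab)$ holds on the entire triangle $a+b\le1$. The following example shows that it does not. It uses the method of interpolating a cycle [8].

**Example 4.2.** We show that $\Lambda(\frac12,\frac12)<3=\ell(\frac14)$. Let $H=C=\mathbb R^2$, and prescribe the data in Table 1.

| Point | Coordinates | Gradient | Value |
|---|---|---|---|
| $x$ | $(100,-48)$ | $(100,-46)$ | $6150$ |
| $z$ | $(-50,21)$ | $(-30,1)$ | $1070$ |
| $y$ | $(-80,54)$ | $(-60,2)$ | $2476$ |

Table 1. Data for a cycle of algorithm (1.2).

Let $J(s_1,s_2)=(s_1,-s_2)$. At $Jx,Jz,Jy$, prescribe the same values and the reflected gradients. Table 2 lists
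$$\sigma(p,q)=f(p)-f(q)-\langle g_q,p-q\rangle-\tfrac12\|g_p-g_q\|^2.$$
The remaining pairs follow from $\sigma(Jp,Jq)=\sigma(p,q)$.

| $p\backslash q$ | $x$ | $Jx$ | $z$ | $Jz$ | $y$ | $Jy$ |
|---|---|---|---|---|---|---|
| $x$ | – | 184 | 94.5 | 90.5 | 726 | 718 |
| $z$ | 3539.5 | 1699.5 | – | 40 | 9.5 | 89.5 |
| $y$ | 5066 | 282 | 22.5 | 126.5 | – | 208 |

Table 2. Exact values of $\sigma(p,q)$.

All entries are positive, so the data satisfy (2.2) for some $L<1$. By Lemma 2.2, they come from a convex function $f$ with $L$-Lipschitz gradient. The origin is interior to the convex hull of the six gradients, so $f$ is coercive and (A) holds.

Take $a=b=\frac12$, $\lambda=3$ and $x_0=x$. Then
$$T_\lambda x_0=(-200,90),\quad z_0=z,\quad T_\lambda z_0=(40,18),\quad y_0=y,\quad x_1=(100,48)=Jx.$$
By the symmetry of the data, $x_2=x_0$. The algorithm cycles although $\lambda L<3$.

**Remark 4.3.** Theorem 4.1(i) depends on $\nabla f$ being a gradient. Replace $\nabla f$ by the $1$-cocoercive operator $\frac12(I-U)$ on $C=\mathbb R^2$, where $U$ is the rotation through an angle $\vartheta$. With $\tau=\sin^2(\vartheta/2)$, algorithm (1.2) gives
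$$\|x_{n+1}\|^2=\big(1+\lambda(\lambda-2)\tau\big)^2\big(1+c\lambda(c\lambda-2)\tau\big)\|x_n\|^2.$$
If $\lambda>(4+2c)/(2+c^2)$, the factor exceeds $1$ for small $\tau>0$, and the iterates from any $x_0\neq0$ are unbounded. For $0<c\le\frac14$,
$$\frac{4+2c}{2+c^2}<2+c<\ell(c).$$
Hence the threshold cannot be obtained from cocoercivity alone.

## 5. An application to split feasibility problems

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex subsets of real Hilbert spaces, and let $A:H_1\to H_2$ be a nonzero bounded linear operator. The split feasibility problem asks for a point $x$ with
$$x\in C\quad\text{and}\quad Ax\in Q.\tag{5.1}$$
The algorithm proposed for it in [7, (5.5)] is (1.2) with Byrne's CQ operator [5],
$$T_\lambda=P_C\big(I-\lambda A^*(I-P_Q)A\big),\tag{5.2}$$
and with stepsizes below $2/\|A\|^2$.

**Theorem 5.1.** *Suppose that* (5.1) *has a solution and that the parameters satisfy the hypotheses of Theorem 3.1 with $L=\|A\|^2$. Then the sequence generated by* (1.2) *and* (5.2) *converges weakly to a solution of* (5.1), *and $\operatorname{dist}(Ax_n,Q)=o(n^{-1/2})$.*

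*For constant parameters with $(a,b)\in\mathcal R$, weak convergence to a solution holds for every solvable problem* (5.1) *and every initial point if and only if $\lambda\|A\|^2<\ell(ab)$.*

*Proof.* The function $f(x)=\frac12\operatorname{dist}(Ax,Q)^2$ is convex on $H_1$, and its gradient $A^*(I-P_Q)A$ is $\|A\|^2$-Lipschitz [5]. Since (5.1) is solvable, $f^*=0$ and $S$ is the solution set of (5.1). Theorem 3.1 gives the first assertion and the sufficiency in the second.

For necessity, let $s\ge\ell(ab)$. Take
$$H_1=H_2=C=\mathbb R^2,\qquad Q=\{0\},\qquad A=\operatorname{diag}\big(1,\sqrt{\ell(ab)/s}\,\big),\qquad\lambda=s.$$
Then $\lambda\|A\|^2=s$. Starting from $x_0=(0,1)$, we get $x_n=\varphi(\ell(ab))^nx_0=x_0$ for all $n$, whereas the only solution is $0$. $\square$

## Conclusions

Under assumption (A), the bound $2/L$ is not the stepsize limit of the Picard type gradient projection algorithm for any weights $a,b\in(0,1)$. The threshold exceeds it by a margin of exact order $ab(1-ab)/L$. On $\mathcal R$ the threshold equals $\ell(ab)/L$, and the same value is exact for split feasibility problems. The formula fails above the line $a+b=1$ and at the midpoint of that line. The exact value of $\Lambda(a,b)$ outside $\mathcal R$ remains open.
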